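\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\pto}{\stackrel{p}{\rightarrow}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Analyzing Coefficient Stability via a Single Angle:\\
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Minorics and Janzing regress a target $Y$ on a candidate cause $X$ and varying
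subsets of background features, and measure the spread of the coefficients of $X$ by a
statistic $\Vcal$. Under a spherically symmetric prior, their main theorem makes three
claims: the averaged coefficient is consistent, $\Vcal$ tends to zero if $X$ is a cause,
and $\Vcal$ tends to a positive constant otherwise. We prove the first two claims in a
few lines, with weaker hypotheses and an explicit rate, by viewing $\Vcal$ as the squared
sine of an angle. The third claim is false, so the theorem cannot be proved in full as
printed. Under its hypotheses and without any causal effect, $\Vcal$ can have the arcsine
law in every dimension, and it can also tend to zero. We replace this claim by a
necessary and sufficient condition, whose proof is also elementary.
\end{abstract}

\section{Introduction}

A regression coefficient that barely moves when the control variables change is often
taken as evidence of a causal effect. \citet{cmj}, henceforth CMJ, study this practice in
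a linear model with $q$ background features, some of which may never be observed. The
effects of these features on the target form a spherically symmetric random vector. The
main theorem of CMJ, their Theorem~4.3, describes as $q\to\infty$ both the average of the
regression coefficients and their relative spread $\Vcal$.

Their proof expands the numerator and denominator of $\Vcal$ and bounds the resulting
terms separately. It uses the polar decomposition of spherical laws, an
eigendecomposition, fourth moments of the prior and the continuous mapping theorem.
For consistency, and for the case where $X$ is a cause, none of these is needed. One
deterministic inequality bounds both quantities of interest by the mean squared
confounding bias, and the expectation of that bias is a trace.

The case where $X$ is not a cause needs a correction. CMJ assert that $\Vcal$ then
converges to a positive constant, and we give counterexamples inside their model. We
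therefore do not prove their theorem as printed. We prove its two true claims at full
strength and determine exactly when the third holds. The results are the following.

\begin{enumerate}
\item A short proof of the two true claims, with a bound that holds for every $q$ and
needs only a second moment (Theorem~\ref{thm:main}(a)).
\item A family of models in which the third claim fails, either because $\Vcal$ stays
random or because it tends to zero (Proposition~\ref{prop:counter}).
\item Exact criteria for $\Vcal$ to converge to a constant, and to zero, in the absence
of a causal effect (Theorem~\ref{thm:main}(b),(c)). A simple condition on the subsets
then restores the equivalence of causation and stability (Proposition~\ref{prop:cover}).
\end{enumerate}

\section{Related work}

{\bf Coefficient stability:} The model, the statistic, the statements of the two true
claims and the trace ratio $c_q$ used below are all due to CMJ. We know of no other proof
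of their theorem and of no earlier correction. In a different model, \citet{oster}
stresses that small coefficient movements alone do not imply a small omitted variable
bias.

\medskip\noindent
{\bf Symmetric priors for confounding:} \citet{js} use a rotation invariant prior to
express the size of a confounding bias through a trace. \citet{rendsburg} replace a ratio
of random quadratic forms by a ratio of traces in a regime where each form concentrates.
In the present setting the forms have rank at most $md$, for $m$ subsets and $d$
candidate causes, so a large $q$ does not make them concentrate.

\medskip\noindent
{\bf Gaussian quadratic forms:} \citet[Lemma~2]{bp} note that a ratio of two such forms
is degenerate exactly when the matrices are proportional. Theorem~\ref{thm:main}(b) is an
asymptotic version of this fact. For a single nonnegative form,
\citet[Theorem~2.1 and Proposition~2.1]{viitasaari} characterizes deterministic limits by
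using a moment bound to pass from convergence in probability to convergence in $L^2$. We
apply the same device to a ratio. Our inequality \eqref{eq:jensen} is the simplest case of
the convex comparison of weighted sums in \citet{mp}. The proofs below do not rely on any
result from these papers.

\section{Notation and Problem Setup}

{\bf Notation.} We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the
Frobenius norm, $\sim$ for equality in law and $\pto$ for convergence in probability. The
vector $a_S$ consists of the entries of $a$ with indices in $S$. Throughout,
$g\sim\Ncal(0,I_q)$. Limits are taken as $q\to\infty$. All objects may depend on $q$,
except for the two constants $\rho_\beta=\|\beta\|$ and $\rho_\gamma$.

\medskip\noindent
{\bf Problem Setup.} The structural equations of CMJ are
\begin{equation}\label{eq:sem}
Z=N_z,\qquad W=AZ+N_w,\qquad X=BZ+N_x,\qquad Y=\beta^\top X+\gamma^\top W+N_y ,
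\end{equation}
with $Z\in\RR^r$, $W\in\RR^q$, $X\in\RR^d$ and $Y\in\RR$. The noises are independent and
have nonsingular diagonal covariance matrices. For $S\subset\{1,\dots,q\}$ put
$U_S=(X,W_S)$. Let $\hat\beta(S)$ be the coefficient of $X$ in the population regression
of $Y$ on $U_S$, computed with $\gamma$ held fixed. Regression is linear in the response
and $N_y$ is uncorrelated with $U_S$, so
\begin{equation}\label{eq:bias}
\hat\beta(S)=\beta+C(S)\gamma,\qquad C(S)=(I_d,0)\Var(U_S)^{-1}\Cov(U_S,W).
\end{equation}
Column $i$ of $C(S)$ is the coefficient of $X$ in the regression of $W_i$ on $U_S$. In
particular, it vanishes if $i\in S$.

Fix nonempty proper subsets $S_1,\dots,S_m$. Write $\hat\beta_j=\hat\beta(S_j)$ and
$C_j=C(S_j)$, and let $\bar\beta$ and $\bar C$ be their averages over $j$. Define the
positive semidefinite matrices
\[
T=\frac1m\sum_{j=1}^m C_j^\top C_j,\qquad
D=\frac1m\sum_{j=1}^m (C_j-\bar C)^\top(C_j-\bar C)=T-\bar C^\top\bar C .
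\]
Put $t_q=\tr T$ and, if $t_q>0$, put $c_q=\tr D/t_q\in[0,1]$. From now on the only
source of randomness is $\gamma$.

\begin{definition}\label{def:sym}
The vector $\gamma$ is \emph{spherically symmetric} if $e^\top\gamma\sim\gamma_1$ for
every unit vector $e\in\RR^q$.
\end{definition}

\begin{definition}
The \emph{stability statistic} is
\begin{equation}\label{eq:V}
\Vcal=1-\frac{\|\bar\beta\|^2}{m^{-1}\sum_j\|\hat\beta_j\|^2}
=\frac{\sum_j\|\hat\beta_j-\bar\beta\|^2}{\sum_j\|\hat\beta_j\|^2}\in[0,1].
\end{equation}
If every $\hat\beta_j$ vanishes, we set $\Vcal=0$.
\end{definition}

\section{Identifying causal drivers from stable coefficients}

This section states the claims of CMJ, shows which one fails, and then gives the
corrected theorem. Appendix~\ref{apd:main} proves the theorem, and
Appendix~\ref{apd:examples} proves the two propositions.

\medskip\noindent
{\bf The original statement:} Theorem~4.3 of CMJ assumes that
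\begin{equation}\label{eq:hyp}
\gamma\text{ is spherically symmetric},\qquad
\EE\|\gamma\|^4=O(\rho_\gamma^4/q^2),\qquad t_q=o(q),
\end{equation}
and makes the following claims.
\begin{itemize}
\item[(C1)] $\bar\beta-\beta\pto0$.
\item[(C2)] If $\rho_\beta>0$, then $\Vcal\pto0$.
\item[(C3)] If $\rho_\beta=0$, then $\Vcal\pto c$ for a deterministic $c>0$.
\end{itemize}
Their Appendix~D identifies $c$ with $c_q$. Since $c_q$ depends on $q$, one might also
read (C3) as $\Vcal-c_q\pto0$. Both readings are false.

\medskip\noindent
{\bf The problem of the null limit:} In the following models the law of $\Vcal$ can be
computed exactly.

\begin{proposition}\label{prop:counter}
Let $q>m\ge2$ and $h\ge0$. In \eqref{eq:sem} take $d=r=1$, $B=1$, unit noise variances,
$\beta=0$ and $\gamma=g/q$. Let $S_1,\dots,S_m$ partition $\{2,\dots,q\}$, and choose
$A=a\in\RR^q$ with $a_1=\sqrt h$ and $\|a_{S_j}\|=1$ for all $j$. Then \eqref{eq:hyp}
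holds with $\rho_\gamma=1$ whenever $m+h=o(q)$, and
\begin{equation}\label{eq:law}
\Vcal\sim\frac{\chi^2_{m-1}}{\chi^2_{m-1}+\bigl(mh+(m-1)^2\bigr)\tilde\chi^2_1},
\end{equation}
where $\chi^2_{m-1}$ and $\tilde\chi^2_1$ are independent chi-square variables.
Consequently:
\begin{itemize}
\item[(a)] If $m$ and $h$ are fixed, there is no deterministic sequence $c=c(q)$ with
$\Vcal-c\pto0$.
\item[(b)] If $m+h\to\infty$, then $\Vcal\pto0$, although $X$ has no effect on $Y$.
\end{itemize}
\end{proposition}

For $m=2$ and $h=0$, the law \eqref{eq:law} is the arcsine law
$\mathrm{Beta}(\frac12,\frac12)$ for every $q$. For $m=2$ and $h=\sqrt q$, a single hidden
feature makes the coefficients stable. When $h=0$, the index $1$ can be added to $S_1$
without changing any $\hat\beta_j$, so both failures also occur with no hidden feature.
The scale of the prior plays no role, because for $\beta=0$ the statistic depends only on
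the direction of $\gamma$.

The gap in the original proof is in the last step of Appendices~C.2 and~D.2 of CMJ. Two
quadratic forms are shown to tend to zero, and their ratio is then replaced by the ratio
of their means. This would be justified if their fluctuations were small compared with
their means, which \eqref{eq:hyp} does not ensure.

\medskip\noindent
{\bf The corrected relation between causation and stability:} Part (a) of the next
theorem contains (C1) and (C2). Parts (b) and (c) replace (C3).

\begin{theorem}\label{thm:main}
Let $\gamma$ be spherically symmetric.
\begin{itemize}
\item[(a)] If $\EE\|\gamma\|^2<\infty$, then for every $q$ and every $\beta$,
\[
\EE\max\bigl\{\|\bar\beta-\beta\|^2,\ \|\beta\|^2\,\Vcal\bigr\}
\le\varepsilon_q:=\frac{t_q}{q}\,\EE\|\gamma\|^2 .
\]
In particular, \eqref{eq:hyp} implies \textup{(C1)} and \textup{(C2)}.
\end{itemize}
Now let $\beta=0$, $t_q>0$ and $\PP(\gamma=0)=0$.
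\begin{itemize}
\item[(b)] For any deterministic $c\in[0,1]$, which may depend on $q$,
\[
\Vcal-c\pto0\quad\Longleftrightarrow\quad
c_q-c\to0\ \text{ and }\ \|D-cT\|_F=o(t_q).
\]
\item[(c)] If $c_q=0$, then $\Vcal=0$. Otherwise $\EE|\log(\Vcal/c_q)|\le5$. In
particular, $\Vcal\pto0$ if and only if $c_q\to0$.
\end{itemize}
\end{theorem}

The conditions $t_q>0$ and $\PP(\gamma=0)=0$ only ensure that \eqref{eq:V} is almost
surely not $0/0$. Parts (b) and (c) need no moment or growth assumption.

By (a), claims (C1) and (C2) hold as soon as $t_q=o(q)$ and $\EE\|\gamma\|^2=O(1)$. This
includes the prior $\Ncal(0,\rho_\gamma^2I_q/q)$, which CMJ treat separately, and the
uniform prior on the sphere of radius $\rho_\gamma$, which they use in simulations.
Neither prior satisfies the moment condition in \eqref{eq:hyp}.

By (b), claim (C3) holds exactly when $c_q$ has a positive limit $c$ and
$\|D-cT\|_F=o(t_q)$. Appendix~\ref{apd:holds} gives a model where this happens.

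Part (c) shows that $c_q$ always gives the order of magnitude of $\Vcal$ when $\beta=0$,
which is enough to detect causes. Suppose that $\varepsilon_q\to0$ and
$\liminf c_q>0$, and declare $X$ a cause when $\Vcal\le\sqrt{\varepsilon_q}$. Markov's
inequality, applied to (a) and to (c), shows that both error probabilities tend to zero.
The required lower bound on $c_q$ can come from the subsets themselves.

\begin{proposition}\label{prop:cover}
Let $t_q>0$, and let $p_i$ be the fraction of the subsets $S_1,\dots,S_m$ that contain
$i$. Then $c_q\ge\sum_{i=1}^q p_iT_{ii}/t_q$. In particular, $c_q\ge1/m$ if the subsets
cover $\{1,\dots,q\}$.
\end{proposition}

Hidden features are allowed here. Assume \eqref{eq:hyp}, $t_q>0$ and $\PP(\gamma=0)=0$.
If $m$ is bounded and the observed features carry a share of $\tr T$ that is bounded away
from zero, then $\liminf c_q>0$. In that case $\Vcal\pto0$ if and only if $X$ is a cause
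of $Y$.

\section{Conclusions and discussion}

Consistency of the averaged coefficient and stability under a causal effect both follow
from one projection inequality. Spherical symmetry enters these two results only through
second moments. The converse, that stability indicates causation, needs more than
symmetry and weak confounding. A nonvanishing fraction $c_q$ of the expected squared bias
must vary with the choice of subset, and even then $\Vcal$ may remain random in the
limit. Like the theorem of CMJ, our results concern population coefficients. They make no
claim about the permutation test or the experiments in that paper.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{apd:main}

\subsection{Proof of (a)}

In $\RR^{md}$ let $v=(\hat\beta_1,\dots,\hat\beta_m)$ and $u=(\beta,\dots,\beta)$. The
subspace $L=\{(x,\dots,x):x\in\RR^d\}$ contains $u$, and the orthogonal projection of $v$
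onto $L$ is $(\bar\beta,\dots,\bar\beta)$. Hence $m\|\bar\beta-\beta\|^2\le\|v-u\|^2$. If
$u$ and $v$ are nonzero and $\theta$ is the angle between them, then
\[
\Vcal=\frac{\dist(v,L)^2}{\|v\|^2}
\le\frac{\dist(v,\RR u)^2}{\|v\|^2}
=\sin^2\theta
=\frac{\dist(u,\RR v)^2}{\|u\|^2}
\le\frac{\|v-u\|^2}{m\|\beta\|^2}.
\]
If $u=0$ or $v=0$, then $\|\beta\|^2\Vcal=0$. So in all cases, by \eqref{eq:bias},
\begin{equation}\label{eq:det}
\max\bigl\{\|\bar\beta-\beta\|^2,\ \|\beta\|^2\Vcal\bigr\}
\le\frac{\|v-u\|^2}{m}=\frac1m\sum_{j=1}^m\|C_j\gamma\|^2 .
\end{equation}
Definition~\ref{def:sym} gives
$\EE(x^\top\gamma)^2=\|x\|^2\EE\gamma_1^2=\|x\|^2\,\EE\|\gamma\|^2/q$ for every
$x\in\RR^q$. Applying this to each row of each $C_j$ shows that the right side of
\eqref{eq:det} has mean $\varepsilon_q$.

Under \eqref{eq:hyp} we have $\EE\|\gamma\|^2\le(\EE\|\gamma\|^4)^{1/2}=O(1)$, so
$\varepsilon_q\to0$. Markov's inequality gives (C1) and (C2). \qed

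\subsection{Proof of (b)}

By Definition~\ref{def:sym}, the characteristic function of $\gamma$ is radial, so the
law of $\gamma$ is invariant under orthogonal maps. Hence $\gamma/\|\gamma\|$ is uniform
on the sphere, as is $g/\|g\|$. For $\beta=0$, equations \eqref{eq:bias} and \eqref{eq:V}
give $\Vcal=\gamma^\top D\gamma/\gamma^\top T\gamma$, which depends only on this
direction. We may therefore take $\gamma=g$.

For a nonzero positive semidefinite matrix $H$, put $R_H=g^\top Hg/\tr H$. In an
eigenbasis of $H$, this is a convex combination of squared standard normal variables.
Thus $R_H>0$ almost surely, and
\begin{equation}\label{eq:jensen}
\EE\varphi(R_H)\le\EE\varphi(g_1^2)\qquad
\text{for every convex }\varphi:(0,\infty)\to[0,\infty).
\end{equation}
Take $\varphi(x)=x^4$, and then $\varphi(x)=x-\log x\ge|\log x|$. Since $\EE g_1^8=105$
and $\EE\log g_1^2=-1.27\ldots$, we get
\begin{equation}\label{eq:R}
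\EE R_H^4\le105,\qquad \EE|\log R_H|\le5/2 .
\end{equation}

Now $R_T(\Vcal-c)=g^\top(D-cT)g/t_q$. For symmetric $M$, diagonalization shows that
$g^\top Mg$ has mean $\tr M$ and variance $2\|M\|_F^2$. Therefore
\[
\Delta_q:=\EE\bigl[R_T^2(\Vcal-c)^2\bigr]=(c_q-c)^2+2\|D-cT\|_F^2/t_q^2 ,
\]
and it remains to show that $\Vcal-c\pto0$ if and only if $\Delta_q\to0$.

If $\Delta_q\to0$, then $R_T(\Vcal-c)\pto0$. By \eqref{eq:R}, $1/R_T$ is bounded in
probability, so $\Vcal-c\pto0$. Conversely, if $\Vcal-c\pto0$, then $\EE(\Vcal-c)^4\to0$
because $|\Vcal-c|\le1$. The Cauchy--Schwarz inequality and \eqref{eq:R} give
$\Delta_q^2\le105\,\EE(\Vcal-c)^4\to0$. \qed

\subsection{Proof of (c)}

Again take $\gamma=g$. If $c_q=0$, then $D=0$ and $\Vcal=0$. Otherwise
$\Vcal/c_q=R_D/R_T$, and \eqref{eq:R} gives $\EE|\log(\Vcal/c_q)|\le5$. In both cases
$\Vcal$ is $c_q$ times a positive factor which, together with its reciprocal, is bounded
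in probability. Hence $\Vcal\pto0$ if and only if $c_q\to0$. \qed

\section{Examples and the choice of subsets}\label{apd:examples}

We first compute $C(S)$ when $d=r=1$, $B=1$, $A=a$ and all noise variances are one. With
$w=(1,a_S)$ we have $\Var(U_S)=I+ww^\top$, and $\Cov(U_S,W_i)=a_iw$ for $i\notin S$. Since
$(I+ww^\top)^{-1}w=w/(1+\|w\|^2)$, equation \eqref{eq:bias} gives
\begin{equation}\label{eq:scalar}
C(S)\gamma=\frac{a_{S^c}^\top\gamma_{S^c}}{2+\|a_S\|^2}.
\end{equation}
This agrees with the formula in Appendix~C of CMJ.

\subsection{Proof of Proposition~\ref{prop:counter}}

The prior is spherically symmetric, with $\EE\|\gamma\|^4=(q+2)/q^3$. By
\eqref{eq:scalar}, $t_q=(h+m-1)/9$. Thus \eqref{eq:hyp} holds when $m+h=o(q)$.

Let $\xi_j=a_{S_j}^\top g_{S_j}$, and let $\bar\xi$ be the average of the $\xi_j$. The
variables $g_1,\xi_1,\dots,\xi_m$ are independent and standard normal. By
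\eqref{eq:scalar}, $3q\hat\beta_j=\sqrt h\,g_1+m\bar\xi-\xi_j$. Hence
\[
9q^2\sum_j(\hat\beta_j-\bar\beta)^2=\sum_j(\xi_j-\bar\xi)^2,\qquad
9q^2m\bar\beta^2=m\bigl(\sqrt h\,g_1+(m-1)\bar\xi\bigr)^2 .
\]
The mean and the variance of a normal sample are independent. So these two quantities are
independent, with the laws of $\chi^2_{m-1}$ and $\kappa\tilde\chi^2_1$, where
$\kappa=mh+(m-1)^2$. Their sum is $9q^2\sum_j\hat\beta_j^2$, which proves \eqref{eq:law}.

For fixed $m$ and $h$, this law has no atoms and does not depend on $q$. Hence there is a
$\delta>0$ such that $\PP(|\Vcal-c|\le\delta)\le1/2$ for all $c$ and $q$, which gives (a).
If $m+h\to\infty$, then $\EE\chi^2_{m-1}/\kappa\le1/(h+m-1)\to0$. The ratio in
\eqref{eq:law} is at most $(\chi^2_{m-1}/\kappa)/\tilde\chi^2_1$, which gives (b). \qed

\subsection{Proof of Proposition~\ref{prop:cover}}

Let $e_i$ be the $i$-th coordinate vector. Since $C_je_i=0$ when $i\in S_j$, at most
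$m(1-p_i)$ of the vectors $C_je_i$ are nonzero. By the Cauchy--Schwarz inequality,
\[
\|\bar Ce_i\|^2\le\frac{1-p_i}{m}\sum_{j=1}^m\|C_je_i\|^2=(1-p_i)T_{ii}.
\]
Hence $D_{ii}=T_{ii}-\|\bar Ce_i\|^2\ge p_iT_{ii}$. Sum over $i$ and divide by $t_q$. \qed

\subsection{A model in which (C3) holds}\label{apd:holds}

In the setting of \eqref{eq:scalar}, take $\beta=0$, $\gamma=g/q$, $a=(1,\dots,1)$, $m=q$
and $S_j=\{1,\dots,q\}\setminus\{j\}$. Then $C_j=e_j^\top/(q+1)$. This gives
$t_q=(q+1)^{-2}$, $c_q=1-1/q$ and $\|D-T\|_F=t_q/q$. By Theorem~\ref{thm:main}(b),
$\Vcal\pto1$.

\end{document}
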